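# The Exceptional Sets of Danskin's Formula in Tangentially Convex Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximum of an upper semicontinuous, uniformly locally Lipschitz family of tangentially convex functions on $\mathbb R^n$, indexed by a compact set, whose directional derivatives are upper semicontinuous in the index. Danskin's formula can fail under these assumptions, and we determine the sets on which it can fail. They are exactly the countable unions of conical limit sets of bounded packings by disjoint balls. Each of them occurs over every uncountable compact uncertainty set, with $C^1$ functions. An $F_\sigma$ set occurs if and only if it is $\sigma$-porous, but in every dimension some porous $G_\delta$ set does not occur. Strong concavity in a scalar parameter still permits the limit set of any single packing, and hence exceptional sets of Hausdorff dimension $n$.

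**Keywords** Robust optimization · Max function · Tangential subdifferential · Porosity · Conical limit set

**Mathematics Subject Classification** 49J52 · 26B05 · 28A05 · 90C17

## 1 Introduction

The worst case approach replaces an uncertain function $g(x,v)$, $v\in V$, by $\psi(x)=\max_{v\in V}g(x,v)$. Optimality conditions in terms of the original data then rest on Danskin's formula
$$\psi'(x;d)=\max_{v\in V(x)}g'_x(x,v;d),\qquad \forall d\in\mathbb R^n, \tag{1}$$
where $V(x)$ is the set of maximizers. The classical versions [1,3] require continuity or semicontinuity of the derivatives jointly in $(x,v)$.

Mashkoorzadeh, Movahedian and Nobakhtian [4] proposed a wider setting, given by assumptions $(A_1)$–$(A_4)$ below. There the functions $g(\cdot,v)$ are tangentially convex, and their derivatives are semicontinuous in $v$ alone. Theorem 1 of [4] asserts that (1) then holds at every point. Its proof interchanges two limits without justification, and the assertion is false (Example 1). It is therefore natural to ask: *which subsets of $\mathbb R^n$ are the sets where (1) fails under these assumptions?*

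The earlier results known to us give examples or upper bounds. Milgrom and Segal [5] showed that the envelope formula holds wherever the value function is differentiable. Oyama and Takenawa [6] gave examples of nondifferentiability in spite of a unique maximizer. Zajíček [11] proved that a lower semicontinuous function can be Fréchet subdifferentiable without being differentiable only on a meagre set. Bounds by $\sigma$-porous sets are familiar in such questions [7,8,12], and we claim no novelty for that bound by itself. The model for an exact answer is Zahorski's theorem [10]: the nondifferentiability sets of Lipschitz functions on $\mathbb R$ are the null $G_{\delta\sigma}$ sets.

These results suggest the answer "all $\sigma$-porous $G_{\delta\sigma}$ sets". We show that this is wrong (Theorem 4). The correct class, in every dimension, consists of the countable unions of conical limit sets of packings (Theorem 3). The same class describes the sets where $\psi$ is not tangentially convex. It also describes the nondifferentiability sets of locally Lipschitz functions that are Fréchet subdifferentiable everywhere. Conical limit sets come from hyperbolic geometry; Crane and Short [2] studied them, without our disjointness condition, as divergence sets of Möbius sequences.

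Section 2 fixes the notation, and Sect. 3 introduces the exceptional set. Section 4 treats limit sets of packings. The characterization is proved in Sect. 5, and the porous counterexample is constructed in Sect. 6. Section 7 deals with concave and smooth data.

## 2 Preliminaries

We write $B(y,r)$ and $U(y,r)$ for the closed and open balls of radius $r>0$. The centre and radius of a ball $B$ are $y_B$ and $r_B$. The lower and upper Dini derivatives of $f$ are $f^-(x;d)$ and $f^+(x;d)$.

A function $f$ is *tangentially convex* at $x$ if $f'(x;\cdot)$ exists and is finite and sublinear. A vector $\xi$ is a *Fréchet subgradient* at $x$ if $f(x+u)\ge f(x)+\langle\xi,u\rangle+o(\|u\|)$. If $f$ is Lipschitz near $x$ and has all directional derivatives there, compactness of the unit sphere gives
$$f(x+u)=f(x)+f'(x;u)+o(\|u\|). \tag{2}$$

**Definition 1** A set $A\subseteq\mathbb R^n$ is *porous* if $\limsup_{y\to x}\operatorname{dist}(y,A)/\|y-x\|>0$ for each $x\in A$. A countable union of porous sets is *$\sigma$-porous*.

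Every $\sigma$-porous set is meagre and Lebesgue null [12].

**Definition 2** A *packing* is a family $\mathcal B$ of pairwise disjoint closed balls with bounded union. Its *conical limit set* $\mathcal L(\mathcal B)$ consists of the points $x$ for which there are $C>0$ and $B_i\in\mathcal B$ with
$$r_{B_i}\to0,\qquad \|x-y_{B_i}\|\le Cr_{B_i}.$$
A set is *$\sigma$-conical* if it is a countable union of conical limit sets of packings.

Only finitely many radii of a packing exceed a given positive number. Put
$$\rho_B(x):=\frac{r_B}{r_B+\|x-y_B\|}.$$
Then $x\notin\mathcal L(\mathcal B)$ if and only if $(\rho_B(x))_{B\in\mathcal B}\in c_0(\mathcal B)$.

We call $B$ a *$\kappa$-hole at $(z,t)$* if $\|y_B-z\|\le2t$ and $\kappa t\le r_B\le t$.

Let $K$ be nonempty and compact. By Whitney's theorem [9, Ch. VI], $\mathbb R^n\setminus K$ is a union of closed cubes $Q$ with disjoint interiors and $\operatorname{diam}Q\le\operatorname{dist}(Q,K)\le4\operatorname{diam}Q$. In each cube with $\operatorname{dist}(Q,K)\le1$, take the concentric ball whose radius is a quarter of the side. These balls form a packing $\mathcal W(K)$ with $\mathcal L(\mathcal W(K))\subseteq K$. A cube containing $y$ gives the following property.

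**(W)** If $z\in K$, $\|y-z\|=t\in(0,1]$ and $\operatorname{dist}(y,K)\ge ct$ with $c>0$, then $\mathcal W(K)$ contains a $c/(20\sqrt n)$-hole at $(z,t)$.

## 3 The max function and its exceptional set

Let $V\subseteq\mathbb R^q$ be nonempty and compact. The assumptions of [4] on $g:\mathbb R^n\times V\to\mathbb R$ are the following.

- $(A_1)$ $g$ is upper semicontinuous.
- $(A_2)$ $g(\cdot,v)$ is locally Lipschitz, uniformly in $v\in V$.
- $(A_3)$ Each $g(\cdot,v)$ is tangentially convex at every point.
- $(A_4)$ $v\mapsto g'_x(x,v;d)$ is upper semicontinuous for all $x,d$.

Denote the right side of (1) by $h(x;d)$. Since $\psi^-(x;d)\ge h(x;d)$, formula (1) fails precisely on the *exceptional set*
$$E(g):=\{x\mid \psi^+(x;d)>h(x;d)\text{ for some }d\}.$$

**Example 1** Let $\gamma\ge0$ be a nonzero smooth function supported in $[1,2]$. On $\mathbb R\times[0,1]$ put $g(x,v)=v\gamma(x/v)$ for $v>0$, and $g(x,0)=0$. Then $g$ is continuous. Its derivative in $x$ is bounded and is continuous in $v$ for each $x$, so $(A_1)$–$(A_4)$ hold. For $x\le1$ we have $\psi(x)=c\max\{x,0\}$, where $c=\max_{s\in[1,2]}\gamma(s)/s$. As $h(0;\cdot)=0$, we get $0\in E(g)$.

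The multiplier rule [4, Theorem 3(iv)] fails as well. The origin locally minimizes $x_2-cx_1$ subject to $g(x_1,v)-x_2\le0$ for all $v$, and the Cottle qualification holds there. But the objective has gradient $(-c,1)$, while every active gradient is $(0,-1)$.

Let $T(\psi)$ be the set where $\psi$ is not tangentially convex, and $N(\psi)$ the set where it is not differentiable.

**Proposition 1** *Under $(A_1)$–$(A_4)$, the function $\psi$ is locally Lipschitz and has a Fréchet subgradient at every point. Moreover,*
$$T(\psi)\subseteq E(g)\subseteq N(\psi), \tag{3}$$
*and $E(g)$ is a $G_{\delta\sigma}$ set. The sets $T(\psi)$ and $N(\psi)$ are $G_{\delta\sigma}$ for every locally Lipschitz $\psi$.*

*Proof* The Lipschitz property follows from $(A_2)$. If $v\in V(x)$ and $\langle\xi,\cdot\rangle\le g'_x(x,v;\cdot)$, then (2) shows that $\xi$ is a Fréchet subgradient of $\psi$ at $x$. The first inclusion in (3) holds because $h(x;\cdot)$ is sublinear. If $\psi$ is differentiable at $x$, each active derivative is a sublinear minorant of $\langle\nabla\psi(x),\cdot\rangle$, and so equals it. This proves the second inclusion.

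We have $h(x;d)>c$ if and only if, for some $m\in\mathbb N$ and $v\in V$,
$$g(x+td,v)\ge\psi(x)+(c+1/m)t,\qquad\forall t\in[0,1/m].$$
For fixed $m$ these pairs $(x,v)$ form a closed set, whose projection to $\mathbb R^n$ is closed. Hence $\{h(\cdot;d)\le c\}$ is $G_\delta$. The set where an upper limit of continuous functions is at least $c'$ is also $G_\delta$. Both $h$ and $\psi^+$ are continuous in $d$, so $E(g)$ is the union of the $G_\delta$ sets
$$\{h(\cdot;d)\le c\}\cap\{\psi^+(\cdot;d)\ge c'\}$$
over rational $d$ and rational $c<c'$.

Finally, write $q_t(d)=(\psi(x+td)-\psi(x))/t$. The set $T(\psi)$ is the union, over rational $d,e$, of the sets where
$$\limsup_{s,t\downarrow0}|q_s(d)-q_t(d)|>0\quad\text{or}\quad\limsup_{t\downarrow0}\big(q_t(d+e)-q_t(d)-q_t(e)\big)>0 .$$
Adding the sets where $\limsup_{t\downarrow 0}(q_t(d)+q_t(-d))>0$ gives $N(\psi)$. All these sets are $G_{\delta\sigma}$. □

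## 4 Conical limit sets of packings

We first compare limit sets with porous sets.

**Proposition 2** *The following assertions hold.*

(i) *$\mathcal L(\mathcal B)$ misses the interior of each ball of $\mathcal B$, and is porous.*

(ii) *Every bounded porous set is contained in the limit set of a packing.*

(iii) *The intersection of a $\sigma$-conical set with an $F_\sigma$ set is $\sigma$-conical.*

*Proof* (i) An interior point of one ball has positive distance from the union of the others. Consequently $\operatorname{dist}(y_B,\mathcal L(\mathcal B))\ge r_B$, which gives porosity.

(ii) For a nonempty such set $A$, property (W) gives $A\subseteq\mathcal L(\mathcal W(\operatorname{cl}A))$.

(iii) If $F$ is closed, then $\mathcal L(\mathcal B)\cap F=\bigcup_m\mathcal L(\{B\in\mathcal B\mid\operatorname{dist}(y_B,F)\le mr_B\})$. □

Removing an $F_\sigma$ set from a limit set is harder. The next lemma does so when the removed points have holes of a fixed relative size at all small scales.

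**Lemma 1** *Let $\mathcal B_0\subseteq\mathcal B$ be packings, and let $Z=\bigcup_jZ_j$ and $Y=\bigcup_jY_j$ with $Z_j,Y_j$ compact. Suppose there are $\kappa>0$ and $t_j>0$ such that $\mathcal B$ contains a $\kappa$-hole at $(z,t)$ whenever $z\in Z_j$ and $0<t\le t_j$. Then some $\mathcal B'\subseteq\mathcal B$ satisfies*
$$\mathcal L(\mathcal B_0)\setminus(Z\cup Y)\subseteq\mathcal L(\mathcal B'),\qquad \mathcal L(\mathcal B')\cap(Z\cup Y)\subseteq\mathcal L(\mathcal B_0)\cap Y. \tag{4}$$

*Proof* For $j\ge 1$ put
$$F_j=\bigcup_{i<j}(Z_i\cup Y_i),\qquad d_j=\min\{1,\operatorname{dist}(\cdot,F_j)\},\qquad \tau_j=\min\{t_j,4^{-j}\}\,d_j^2,$$
where $d_j=1$ if $F_j=\emptyset$. For each $m\ge0$, cover the compact set $Z_j\cap\{2^{-m-1}\le d_j\le2^{-m}\}$ by finitely many balls $U(z,\tau_j(z))$ centred in it. Let $P_j$ be the set of all these centres. The balls cover $Z_j\setminus F_j$, and $d_j$ tends to zero along $P_j$. For $z\in P_j$ choose a $\kappa$-hole $H_{j,z}\in\mathcal B$ at $(z,\tau_j(z))$, and let $\mathcal H$ be the family of all these holes.

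Delete a ball $B$ from $\mathcal B_0$ if, for some $j$ and $z\in P_j$,
$$B\subseteq U(z,\tau_j(z))\quad\text{and}\quad\operatorname{dist}(y_B,Z_j)\le\sqrt{r_B}. \tag{5}$$
Let $\mathcal B_1$ be the remaining family, and set $\mathcal B'=\mathcal B_1\cup\mathcal H$.

Take $x\in\mathcal L(\mathcal B_0)\setminus(Z\cup Y)$, with $B_i$ and $C$ as in Definition 2. If infinitely many $B_i$ belong to $\mathcal B_1$, then $x\in\mathcal L(\mathcal B')$. Otherwise, for large $i$, the ball $B_i$ satisfies (5) with some $j_i,z_i$. As $x$ has positive distance from each $Z_j$, the second condition forces $j_i\to\infty$. Thus $\sigma_i:=\tau_{j_i}(z_i)\to0$. The first condition gives $r_{B_i}\le\sigma_i$ and $\|x-z_i\|\le(C+1)\sigma_i$. The holes $H_{j_i,z_i}$ now show that $x\in\mathcal L(\mathcal H)$. This proves the first inclusion.

Next let $x\in Z\cup Y$. The inequality $\|x-z\|\ge d_j(z)$ holds for all $z\in P_j$ if $x\in F_j$, and for all but finitely many $z\in P_j$ otherwise. Since $x\in F_j$ for large $j$, it holds for all but finitely many pairs $(j,z)$. For these pairs,
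$$\rho_{H_{j,z}}(x)\le\frac{\tau_j(z)}{d_j(z)/2}\le2\cdot4^{-j}d_j(z).$$
Hence $x\notin\mathcal L(\mathcal H)$.

If moreover $x\notin Y$, then $x\in Z_j\setminus F_j$ for some $j$, so $x\in U(z,\tau_j(z))$ for some $z\in P_j$. For fixed $C$, every sufficiently small ball with $\|x-y_B\|\le Cr_B$ then satisfies (5). Thus $x\notin\mathcal L(\mathcal B_1)$, and the second inclusion follows. □

**Corollary 1** *Let $K$ be compact and $c,t_0\in(0,1]$. Suppose that for all $z\in K$ and $t\in(0,t_0]$ there is $y$ with $\|y-z\|=t$ and $\operatorname{dist}(y,K)\ge ct$. Then every $G_{\delta\sigma}$ subset of $K$ is $\sigma$-conical.*

*Proof* We may assume $K\ne\emptyset$. By (W), $\mathcal L(\mathcal W(K))=K$. For a $G_\delta$ set $G\subseteq K$, apply Lemma 1 with $\mathcal B_0=\mathcal B=\mathcal W(K)$, $Z=K\setminus G$ and $Y=\emptyset$. This gives $\mathcal L(\mathcal B')=G$. □

## 5 Characterization of the exceptional sets

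We begin with necessity. The holes come from comparing approximate subgradient inequalities, a standard device in porosity arguments (cf. [7]). Lemma 1 turns the resulting covering into an exact representation.

**Theorem 1** *Let $\psi:\mathbb R^n\to\mathbb R$ be locally Lipschitz with a Fréchet subgradient at every point. Then every $G_{\delta\sigma}$ set $S$ with $T(\psi)\subseteq S\subseteq N(\psi)$ is $\sigma$-conical.*

*Proof* Fix $p\in\mathbb Q^n$, a rational $\varepsilon>0$, a vector $d$ from a countable dense subset of the unit sphere, $w\in\mathbb Q^n$ and a rational $\delta\in(0,1]$. Put $f=\psi-\langle p,\cdot\rangle$, let $\ell$ be a Lipschitz constant of $f$ on $B(w,2\delta)$, and define
$$K=\{z\in B(w,\delta)\mid f(y)\ge f(z)-\varepsilon\|y-z\|,\ \forall y\in B(w,2\delta)\}.$$
We consider only parameters for which this compact set is nonempty. For $z\in K$ and $0<t\le\delta$, write $q(z,t)=(f(z+td)-f(z))/t$.

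If $y=z+td$ and $z'\in K$, then
$$t\,q(z,t)\le f(y)-f(z')+\varepsilon\|z-z'\|\le(\ell+\varepsilon)\|y-z'\|+\varepsilon t .$$
Therefore
$$q(z,t)\ge2\varepsilon\ \Longrightarrow\ \operatorname{dist}(z+td,K)\ge\frac{\varepsilon t}{\ell+\varepsilon}. \tag{6}$$
By (W), the packing $\mathcal B=\mathcal W(K)$ contains a $\kappa$-hole at every such $(z,t)$, with $\kappa$ independent of $(z,t)$. Choose one for each pair with $q(z,t)\ge4\varepsilon$, and let $\mathcal B_0$ be the family of chosen holes. Apply Lemma 1 with the compact sets
$$Z_j=\{z\in K\mid q(z,t)\ge2\varepsilon,\ \forall t\in(0,\delta/j]\},$$
$$Y_j=\{z\in K\mid q(z,t)\le3\varepsilon,\ \forall t\in(0,\delta/j]\},$$
and let $\mathcal B'$ be the resulting packing.

We claim that $\mathcal L(\mathcal B')\subseteq T(\psi)$. Suppose that $\psi$ is tangentially convex at some $x\in\mathcal L(\mathcal B')\subseteq K$. Either $f'(x;d)>2\varepsilon$ or $f'(x;d)<3\varepsilon$, so $x\in Z\cup Y$. By (4), $x\in\mathcal L(\mathcal B_0)\cap Y$. Hence there are $z_i\in K$ and $t_i\to0$ with $\|z_i-x\|=O(t_i)$ and $q(z_i,t_i)\ge4\varepsilon$. Expansion (2) and subadditivity give
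$$4\varepsilon t_i\le f'(x;z_i-x+t_id)-f'(x;z_i-x)+o(t_i)\le t_if'(x;d)+o(t_i).$$
This contradicts $x\in Y$ and proves the claim.

By (6) and Corollary 1, each $S\cap Z_j$ is $\sigma$-conical. Thus
$$\mathcal L(\mathcal B')\cup(S\cap Z) \tag{7}$$
is a $\sigma$-conical subset of $S$.

It remains to show that the countably many sets (7) cover $S$. Let $x\in S$, and let $\xi$ be a Fréchet subgradient at $x$. Since $x\in N(\psi)$, we can choose $d$ and $\varepsilon$ with $\psi^+(x;d)>\langle\xi,d\rangle+5\varepsilon$. Choose $p$ with $\|p-\xi\|<\varepsilon/2$, and then a ball $B(w,\delta)\ni x$ so small that $x\in K$. Now $\limsup_{t\downarrow0}q(x,t)>4\varepsilon$, so $x\in\mathcal L(\mathcal B_0)\setminus Y$. By (4), $x$ belongs to (7). □

For the converse, fix a smooth function $\beta:\mathbb R^n\to[0,1]$ with support in $U(0,1)$ and $\beta(0)=1$. Put
$$b_B(x):=r_B\,\beta\big((x-y_B)/r_B\big).$$
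All these functions are Lipschitz with the constant $\ell_0=\max\|\nabla\beta\|$.

**Theorem 2** *Let $S\subseteq\mathbb R^n$ be $\sigma$-conical, and let $V\subseteq\mathbb R^q$ be compact and uncountable. There is a continuous $g$ satisfying $(A_1)$–$(A_4)$, with every $g(\cdot,v)$ of class $C^1$, such that*
$$T(\psi)=E(g)=N(\psi)=S.$$
*At each point of $S$, some directional derivative of $\psi$ does not exist.*

*Proof* Write $S=\bigcup_{k\ge1}\mathcal L(\tilde{\mathcal B}_k)$, where we may assume that all radii are at most $1$. Let $\mathcal B_k$ be obtained by shrinking each ball of $\tilde{\mathcal B}_k$ about its centre by the factor $\lambda_k=8^{-k}$. This does not change the limit sets.

The set $V$ contains a Cantor set, which maps continuously onto $[0,1]^{\mathbb N}$. Tietze's theorem extends this map to a continuous surjection $(\pi_k)_k:V\to[0,1]^{\mathbb N}$. For each $k$ choose continuous functions $\chi_{k,B}:[0,1]\to[0,1]$, $B\in\mathcal B_k$, with disjoint supports and maximum $1$. Define
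$$g(x,v)=\sum_k2^{-k}\sum_{B\in\mathcal B_k}\chi_{k,B}(\pi_k(v))\,b_B(x).$$
The series converge uniformly, so $g$ is continuous. For fixed $v$, each inner sum has at most one nonzero term. Hence $g(\cdot,v)$ is $C^1$ and $\ell_0$-Lipschitz. For fixed $x$, the same holds for the differentiated inner sums, so $\nabla_xg(x,\cdot)$ is continuous. Thus $(A_1)$–$(A_4)$ hold, and surjectivity gives
$$\psi=\sum_k2^{-k}\sum_{B\in\mathcal B_k}b_B .$$

Fix $x$. The terms whose balls contain $x$ add up to a $C^1$ function. The rest is $R=\sum_k2^{-k}\varphi_k$, where $\varphi_k$ is the sum of the $b_B$ with $x\notin B\in\mathcal B_k$. We have $0\le\varphi_k(z)\le\ell_0\|z-x\|$.

For $z\in B$ we have $b_B(z)\le r_B$ and $\|z-x\|\ge r_B(1/\rho_B(x)-2)$. If $x\notin S$, it follows that each $\varphi_k(z)$, and hence $R(z)$, is $o(\|z-x\|)$. So $\psi$ is differentiable at $x$.

If $x\in\mathcal L(\mathcal B_k)$, there are centres $y_i\to x$, $y_i\ne x$, with $R(y_i)\ge c\|y_i-x\|$ for some $c>0$. Any limit $d$ of the unit vectors $(y_i-x)/\|y_i-x\|$ satisfies $R^+(x;d)>0$. We show that $R^-(x;d)=0$.

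Fix $m$ and consider the segment $[x,x+\tau d]$. Suppose a ball of $\tilde{\mathcal B}_k$ has radius $r$ and does not contain $x$, and its shrunken copy meets the segment. Then the original ball contains a length at least $(1-\lambda_k)r$ of the segment, and the copy a length at most $2\lambda_kr$. At most one ball of $\tilde{\mathcal B}_k$ contains $x$, and it does not contribute to $\varphi_k$ near $x$. By disjointness, for small $\tau$ the part of the segment where $\varphi_1+\dots+\varphi_m>0$ has length at most $\sum_k3\lambda_k\tau<\tau$. Hence $R^-(x;d)\le2^{-m}\ell_0$ for every $m$.

Thus $\psi'(x;d)$ does not exist, and (3) completes the proof. □

Proposition 1 and Theorems 1 and 2 give the main result.

**Theorem 3** *Let $V\subseteq\mathbb R^q$ be compact and uncountable. For $S\subseteq\mathbb R^n$ the following are equivalent.*

(i) *$S$ is $\sigma$-conical.*

(ii) *$S=E(g)$ for some $g$ on $\mathbb R^n\times V$ satisfying $(A_1)$–$(A_4)$.*

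(iii) *$S=T(\psi)$ for the max function of some such $g$.*

(iv) *$S=N(f)$ for some locally Lipschitz $f:\mathbb R^n\to\mathbb R$ with a Fréchet subgradient at every point.*

*The implications from* (ii) *and* (iii) *to* (i) *hold for every nonempty compact $V$.*

Combining this with Proposition 2, we obtain the following.

**Corollary 2** *A set is contained in some exceptional set if and only if it is $\sigma$-porous. An $F_\sigma$ set equals some exceptional set if and only if it is $\sigma$-porous.*

## 6 A porous set that is not exceptional

We now show that the second assertion of Corollary 2 fails for $G_\delta$ sets.

Let $(c_i)$ be a dense sequence in $\mathbb R^n$. Put $s_i=2^{-i^2}$, $D_i(\Lambda)=B(c_i,\Lambda s_i)$ and $X=\mathbb R^n\setminus\bigcup_iD_i(1)$. Define
$$G=\{x\in X\mid\|x-c_i\|<3s_i\text{ for infinitely many }i\},$$
$$X^*=\{x\in X\mid\|x-c_i\|/s_i\to\infty\}.$$
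The set $G$ is $G_\delta$, and it is porous because $\operatorname{dist}(c_i,G)\ge s_i$. By the Borel–Cantelli lemma, $X\setminus X^*$ is null. We shall use $\sum_{j\ge i}s_j^n\le2s_i^n$.

**Lemma 2** *Let $k\in\mathbb N$ and $0<\eta<1$. Put $M=1+2/\eta$, $\Lambda=M^{k+1}$ and $\theta=2^{-k-5}\eta$. Suppose that $\Omega=U(w,R)$ and $I\subseteq\mathbb N$ satisfy*
$$\Lambda s_i\le\theta R\quad(i\in I),\qquad D_i(1)\cap\Omega=\emptyset\quad(i\notin I).$$
*Let $\mathcal A_1,\dots,\mathcal A_k$ be families of balls with $r_B\le\theta(R+\|y_B-w\|)$. Then*
$$P=\big(X^*\cap U(w,2^{-k-1}R)\big)\setminus\bigcup_{i\in I}D_i(\Lambda)$$
*is nonempty, and at least one of the following holds.*

(a) *For some $l$, a point $x'\in X^*\cap\Omega$ is interior to a ball of $\mathcal A_l$, and $\rho_B(x')\le\eta$ for all $B\in\bigcup_{j<l}\mathcal A_j$.*

(b) *$\rho_B\le\eta$ on $P$ for all $B\in\bigcup_{j\le k}\mathcal A_j$.*

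*Proof* Put
$$P_l=\big(X^*\cap U(w,2^{-l}R)\big)\setminus\bigcup_{i\in I}D_i(M^l).$$
These sets decrease to $P_{k+1}=P$, which is nonempty by comparison of volumes.

We claim that if the interior of $B=B(y,r)\in\mathcal A_l$ misses $P_l$, then $\rho_B\le\eta$ on $P_{l+1}$. Otherwise $B\subseteq U(z,r/\eta)$ for some $z\in P_{l+1}$. Then $r\le\theta(2R+r/\eta)$, so $r\le4\theta R$ and $B\subseteq U(w,2^{-l}R)$. Hence the balls $D_i(M^l)$, $i\in I$, cover $B$ up to a null set. Let $i$ be the least index in $I$ for which $D_i(M^l)$ meets $B$. Comparing volumes gives $r\le2M^ls_i$, and therefore
$$\|z-c_i\|\le r/\eta+M^ls_i\le M^{l+1}s_i.$$
This contradicts $z\in P_{l+1}$ and proves the claim.

If the interior of a ball of $\mathcal A_l$ meets $P_l$ for some $l$, the least such $l$ gives (a). Otherwise (b) holds. □

**Theorem 4** *For every $n\ge1$, the porous $G_\delta$ set $G$ is not $\sigma$-conical. Thus it is not the exceptional set of any $g$ satisfying $(A_1)$–$(A_4)$.*

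*Proof* Suppose that $G=\bigcup_l\mathcal L(\mathcal B_l)$. We construct a point of $G$ outside all these limit sets by a finite injury argument. Call $l$ *settled* at $x$ if $x$ is interior to a ball of $\mathcal B_l$, and put
$$e_l(x,x')=\sup_{B\in\mathcal B_l}|\rho_B(x)-\rho_B(x')|.$$

*Claim.* Given $x\in X^*$, a neighbourhood $O$ of $x$, $k\in\mathbb N$ and $0<\eta<1$, there is $x'\in X^*\cap O$ with one of the following properties.

($\alpha$) Some $l\le k$ that is unsettled at $x$ is settled at $x'$, and $e_j(x,x')\le2\eta$ for all $j<l$ unsettled at $x$.

($\beta$) $\|x'-c_i\|<3s_i$ for some $i\ge k$, and $e_j(x,x')\le2\eta$ for all $j\le k$ unsettled at $x$.

*Step 1: a first application of Lemma 2.* Take $\Lambda,\theta$ from that lemma. For $l\le k$, put $\mathcal A_l=\emptyset$ if $l$ is settled at $x$, and otherwise
$$\mathcal A_l=\{B\in\mathcal B_l\mid r_B\le\theta\|x-y_B\|\}.$$
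Let $\mathcal A=\bigcup_l\mathcal A_l$. Since $x\notin G$, only finitely many balls of the unsettled packings are omitted. Shrink $O$ so that their functions $\rho_B$ vary by at most $\eta$ on $O$. For an unsettled $l$, the bound $e_l(x,x')\le2\eta$ then follows from $\rho_B(x')\le2\eta$ for all $B\in\mathcal A_l$.

Choose $J$ with $\|x-c_i\|>\Lambda(1+1/\theta)s_i$ for $i\ge J$. Choose $\Omega=U(x,R)\subseteq O$ missing $D_i(1)$ for $i<J$. Lemma 2 applies with $I=\{i\ge J\mid D_i(\Lambda)\cap\Omega\ne\emptyset\}$. Alternative (a) gives ($\alpha$), so assume (b).

*Step 2: a uniform estimate.* The set $P$ misses $D_i(\Lambda)$ for all $i\ge J$, and $\Lambda\ge3$. Hence $\operatorname{cl}P$ misses $G$. Every $z'\in\operatorname{cl}P$ therefore satisfies, for some $m$, the closed condition
$$r_B\le\frac{\theta}{4\Lambda}\|z'-y_B\|\quad\text{for all }B\in\mathcal A\text{ with }r_B\le1/m. \tag{8}$$
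By Baire's theorem, there are $m$, $z\in P$ and an open neighbourhood $W\subseteq U(x,2^{-k-1}R)$ of $z$ such that (8) holds on $P\cap W$. Using (b), shrink $W$ so that $\rho_B\le2\eta$ on $W$ for the finitely many $B\in\mathcal A$ with $r_B>1/m$.

*Step 3: approaching a centre $c_i$.* Choose $J'\ge\max\{J,k\}$ such that
$$\|z-c_i\|\ge16\Lambda s_i,\qquad\Lambda s_{i+1}\le\theta s_i\qquad(i\ge J').$$
Choose $\delta>0$ such that $B(z,3\delta)$ lies in $W$ and misses $D_j(\Lambda)$ for $J\le j<J'$. By density there is a least $i\ge J'$ with $\|z-c_i\|\le\delta+8\Lambda s_i$. Then $8\Lambda s_i\le\delta$, so $D_i(3\Lambda)\subseteq B(z,3\delta)$. For $J'\le j<i$, minimality gives
$$\|c_j-c_i\|>8\Lambda(s_j-s_i)\ge4\Lambda s_j .$$
Thus $D_i(3\Lambda)$ misses $D_j(\Lambda)$ for all $J\le j<i$. The balls $D_j(\Lambda)$, $j\ge i$, have smaller total volume than $D_i(3\Lambda)$. Hence $D_i(3\Lambda)$ contains a point $z'\in P\cap W$.

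Take $w'$ with $\|w'-c_i\|=2s_i$. The ball $\Omega'=U(w',s_i)$ lies in $W\cap U(c_i,3s_i)$ and misses $D_j(1)$ for all $j\le i$. As $\|z'-w'\|\le4\Lambda s_i$, the balls in (8) satisfy $r_B\le\theta(s_i+\|y_B-w'\|)$. Apply Lemma 2 to $\Omega'$, the index set $\{j\mid j>i\}$ and the families $\{B\in\mathcal A_l\mid r_B\le1/m\}$. Alternative (a) gives ($\alpha$). In alternative (b), any point of the new set $P$ gives ($\beta$). The claim is proved.

*Step 4: iteration.* Start with $x_0\in X^*$. Obtain $x_{\nu+1}$ from $x_\nu$ by the claim, with $\eta=2^{-\nu-1}$ and with $k$ equal to one plus the number of previous steps of type ($\beta$). As the neighbourhood use an open ball $O_\nu$ about $x_\nu$, of radius at most $2^{-\nu}$, whose closure

- lies in $O_{\nu-1}$ if $\nu\ge1$, and misses $D_i(1)$ for $i\le\nu$;
- lies in the interior of a ball of $\mathcal B_l$ for each $l\le\nu+1$ settled at $x_\nu$;
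- lies in $U(c_i,3s_i)$ if the previous step was of type ($\beta$) with index $i$.

For a fixed $k$ there are at most $k$ steps of type ($\alpha$). Hence type ($\beta$) occurs infinitely often, $k\to\infty$, and $\bar x=\lim x_\nu$ belongs to $G$.

Fix $l$. If $l$ is settled at some $x_\nu$ with $\nu\ge l$, then $\bar x\notin\mathcal L(\mathcal B_l)$ by Proposition 2(i). Otherwise, for large $\nu$ we have $k\ge l$ and no index up to $l$ is newly settled. Then $e_l(x_\nu,x_{\nu+1})\le2^{-\nu}$. So $(\rho_B(\bar x))_{B}$ is a uniform limit of elements of $c_0(\mathcal B_l)$, and again $\bar x\notin\mathcal L(\mathcal B_l)$. This contradicts $\bar x\in G$. □

## 7 Application to concave and smooth data

Convexity of $V$ and concavity in $v$ are common additional hypotheses in robust optimization; see [4, Proposition 4]. They do not restore (1).

**Proposition 3** *For every packing $\mathcal B$ there is a continuous $g$ on $\mathbb R^n\times[0,1]$ satisfying $(A_1)$–$(A_4)$, of class $C^\infty$ in $x$ and in $v$ separately, with $\partial_v^2g\le-1/2$ and $E(g)=\mathcal L(\mathcal B)$.*

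*Proof* We may assume that all radii are at most $1$. Take $\Theta\in C_c^\infty(\mathbb R)$ with $\Theta(s)=s$ on $[0,1]$, and $a\in(0,1]$ with $a\max|\Theta''|\le1/2$. Put
$$g(x,v)=-\frac{v^2}{2}+a\sum_{B\in\mathcal B}b_B(x)\,\Theta\big(v/\sqrt{r_B}\big).$$
The series converges uniformly. It has finitely many nonzero terms for fixed $v$, and at most one for fixed $x$. Also $\|\nabla_xg\|\le a\ell_0\max|\Theta|$. The stated regularity and concavity follow.

For $x\in B$ the unique maximizer is $v=ab_B(x)/\sqrt{r_B}$, and outside the balls it is $v=0$. Hence
$$\psi=\frac{a^2}{2}\sum_{B\in\mathcal B} \frac{b_B^2}{r_B}.$$
The argument of Theorem 2, with $\beta^2$ in place of $\beta$, shows that $\psi$ is differentiable off $\mathcal L(\mathcal B)$. At $x\in\mathcal L(\mathcal B)$ it gives $\psi^+(x;d)>0$ for some $d$, whereas $V(x)=\{0\}$ and $h(x;\cdot)=0$. □

**Example 2** Let $C$ consist of the sums $\sum_j\epsilon_j2^{-j}$ with $\epsilon_j\in\{0,1\}$ and $\epsilon_j=0$ whenever $j$ is a square. The forced digits make $C$ porous. Its natural measure gives mass $O(2^{-j+\sqrt j})$ to intervals of length $2^{-j}$, so $C\times[0,1]^{n-1}$ has Hausdorff dimension $n$. By Propositions 2(ii) and 3, formula (1) can fail on all of this set with one scalar parameter, strong concavity and a unique worst case at every point.

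Finally, neither "uncountable" nor "$C^1$" can be replaced in Theorem 2 by "countable" or "$C^2$", since $\mathbb Q^n$ is $\sigma$-conical.

**Proposition 4** *Assume $(A_1)$–$(A_4)$. If $V$ is countable, or if every $g(\cdot,v)$ is $C^2$, then $E(g)$ is nowhere dense.*

*Proof* Fix an open ball $O$. In the first case, write $V$ as a union of singletons $V_m$. In the second, let $V_m$ consist of those $v$ for which $\nabla_xg(\cdot,v)$ is $m$-Lipschitz on $O$. This set is closed, because $(A_4)$ for $\pm d$ makes $\nabla_xg(x,\cdot)$ continuous. The graph of $V(\cdot)$ is closed by $(A_1)$. Thus the sets $\{x\in O\mid V(x)\cap V_m\neq\emptyset\}$ are relatively closed and cover $O$, so one of them contains an open ball $O'$.

In the first case $\psi=g(\cdot,v)$ on $O'$ for a single $v$, and (1) holds there. In the second, let $x\in O'$ and let $t_i\downarrow0$ realize $\psi^+(x;d)$. Choose $v_i\in V(x+t_id)\cap V_m$; we may assume $v_i\to v\in V(x)$. Then
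$$\psi(x+t_id)-\psi(x)\le t_i\langle\nabla_xg(x,v_i),d\rangle+mt_i^2\|d\|^2,$$
so $\psi^+(x;d)\le h(x;d)$. In both cases $O'$ misses $E(g)$. □

## 8 Conclusion

Under $(A_1)$–$(A_4)$, Danskin's formula fails on a $\sigma$-conical set, and every such set occurs over each uncountable compact uncertainty set. Porosity determines how large the exceptional sets can be, but porosity and Borel class together do not characterize them. For families concave in the parameter we have realized the limit set of any single packing. We do not know whether every $\sigma$-conical set occurs in that case.

## References

1. Clarke, F.H.: Generalized gradients and applications. Trans. Am. Math. Soc. **205**, 247–262 (1975)
2. Crane, E., Short, I.: Conical limit sets and continued fractions. Conform. Geom. Dyn. **11**, 224–249 (2007)
3. Danskin, J.M.: The theory of max-min, with applications. SIAM J. Appl. Math. **14**, 641–664 (1966)
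4. Mashkoorzadeh, F., Movahedian, N., Nobakhtian, S.: Robustness in nonsmooth nonconvex optimization problems. Positivity **25**, 701–729 (2021)
5. Milgrom, P., Segal, I.: Envelope theorems for arbitrary choice sets. Econometrica **70**, 583–601 (2002)
6. Oyama, D., Takenawa, T.: On the (non-)differentiability of the optimal value function when the optimal solution is unique. J. Math. Econ. **76**, 21–32 (2018)
7. Preiss, D., Zajíček, L.: Fréchet differentiation of convex functions in a Banach space with a separable dual. Proc. Am. Math. Soc. **91**, 202–204 (1984)
8. Preiss, D., Zajíček, L.: Directional derivatives of Lipschitz functions. Israel J. Math. **125**, 1–27 (2001)
9. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton (1970)
10. Zahorski, Z.: Sur l'ensemble des points de non-dérivabilité d'une fonction continue. Bull. Soc. Math. France **74**, 147–178 (1946)
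11. Zajíček, L.: Fréchet differentiability, strict differentiability and subdifferentiability. Czechoslovak Math. J. **41**, 471–489 (1991)
12. Zajíček, L.: On $\sigma$-porous sets in abstract spaces. Abstr. Appl. Anal. **2005**, 509–534 (2005)
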